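# Trimmed Rejection Sampling: Weighted Jaccard Search in Dimension-Free Query Time from Sample-and-Read Access

Claude

*Autonomous unpublished manuscript*

## Abstract

Rejection sampling (RS) hashes a vector for the weighted Jaccard similarity without reading all of it, but it is fast only on dense data. We remove the density requirement for near neighbor search, assuming that the norm of the query is known and that its coordinates can be both read and sampled in proportion to their weights.

Consider any $n$ non-negative vectors with at most $d$ non-zeros each, fixed similarity thresholds $\alpha>\beta$, and a fixed integer $k\ge1$. Our method, *trimmed rejection sampling (TRS)*, uses space $\tilde O(nd^k+n^{1+\rho}d^{k-1})$ and answers a query in expected time
$$\tilde O\big(n^{1/(k+1)}+n^\rho\big),\qquad \rho=\log\alpha/\log\beta .$$
This time does not depend on the dimension, the number of non-zeros, or the effective sparsity.

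We prove matching lower bounds for the term $n^{1/(k+1)}$ in two restricted models, when $d$ is a sufficiently large polynomial in $n$. For data-independent list-of-points schemes, the term is optimal for every $k$, even with space $nd^{k+1-\gamma}$ for any fixed $\gamma>0$. For $k=1$, it is also optimal among data-dependent indexes made of arbitrary per-coordinate records and a global record of fixed polynomial size in $n$.

## Introduction

For $v,w\in\mathbb R_+^D$, write $|v|=\sum_i v_i$ and let $v\wedge w$ be the coordinate-wise minimum. The weighted Jaccard similarity is
$$J(v,w)=\frac{\sum_i\min\{v_i,w_i\}}{\sum_i\max\{v_i,w_i\}}=\frac{|v\wedge w|}{|v|+|w|-|v\wedge w|}.\tag{1}$$
A central use of hashing for $J$ is *$(\alpha,\beta)$-search*, where $0<\beta<\alpha\le1$. We preprocess $n$ vectors. Given a query $q$ for which some data vector has $J(q,v)\ge\alpha$, we must return one with $J(q,v)>\beta$. Earlier methods fall into three categories, according to how they access the query.

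The first category reads the whole query. It includes consistent weighted sampling (Manasse, McSherry, and Talwar 2010; Ioffe 2010) and DartMinHash (Christiani 2020). Combined with locality-sensitive hashing (LSH) (Indyk and Motwani 1998), these methods take time $\tilde O(d_q+n^\rho)$, where $d_q$ is the number of non-zeros of $q$ and $\rho=\log\alpha/\log\beta$.

The second category reads selected coordinates. It includes RS (Kleinberg and Tardos 1999; Charikar 2002; Shrivastava 2016) and its tabulated, early-stopping version ERS (Li and Li 2021). Their cost is governed by the density of the data. For arbitrary data, Herold et al. (2025) find $(1+\epsilon)$-approximate $\ell_1$ and $\ell_2$ nearest neighbors with $\tilde O(n)$ reads, and White and Zhang (2026) study $\ell_\infty$. Reads alone cannot give time sublinear in $n$: if the data vectors have disjoint supports, finding one non-zero of the query takes $\Omega(n)$ reads.

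The third category draws samples from the query, viewed as a distribution. Here $O(\log n)$ samples and near-linear time suffice (see Aamand et al. 2023). Aamand et al. (2024) show that samples alone allow little improvement. In the list-of-points model with polynomial space, even $D/\log^c n$ samples force query time $n^{1-O(1/\log\log n)}$.

We show that reads and samples together give query time that is polynomially sublinear in $n$ and independent of the dimension, on every dataset. To our knowledge, no earlier polynomial-space index for $J$ has both properties.

### Rejection Sampling and the Access Model

**Setting.** The data are $n\ge2$ non-zero vectors in $\mathbb R_+^D$, each with at most $d$ non-zeros. The query $q\ne0$ is arbitrary, but is fixed independently of the randomness of the index. We are given $|q|$ and two unit-cost operations, which we call *accesses*:

- READ$(i)$ returns $q_i$.
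- SAMPLE returns $i$ with probability $q_i/|q|$.

This is the dual access model of Canonne and Rubinfeld (2014), the $\ell_1$ analogue of the model of Tang (2019). It fits queries that are already stored with a sampler, and distributions that can be sampled and evaluated. If a query arrives as a raw list, building the sampler itself takes a full pass.

We count real arithmetic, logarithms, random reals and static dictionary look-ups at unit cost. The notation $\tilde O$ hides factors polylogarithmic in $n$, which may depend on the fixed parameters.

**Algorithm.** The *green region* of $x$ is $G(x)=\{(i,y):0<y\le x_i\}$, and its area is $|x|$. One SAMPLE and one READ produce a uniform point of $G(q)$. RS fixes an *envelope* $m$, normally the coordinate-wise maximum of the data, and throws shared uniform darts into $G(m)$. The hash of $x$ is the position of the first dart that lands in $G(x)$.

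**Time Complexity.** One RS hash takes $1/s$ darts in expectation, where $s=|x|/|m|$ is the *effective sparsity*. Even for vectors of equal norm, $s$ can be $1/n$.

### From Maxima to Order Statistics

The maximum is an expensive envelope, because a single vector can raise it. We instead let a $1/L$ fraction of the vectors exceed the envelope in each coordinate. For vectors of comparable norm, the envelope then has only $O(L)$ times the area of one vector, whatever the data.

Trimming loses the overlap that lies above the envelope. If the lost overlap of $q$ and $v$ is small, RS still works for this pair. If it is large, then SAMPLE is likely to return a coordinate at which $v$ exceeds the envelope. That coordinate confines $v$ to a set $L$ times smaller, on which we repeat the construction.

Treating frequent and rare coordinates differently is a familiar idea in subset queries and similarity joins (Charikar, Indyk, and Panigrahy 2002; Chaudhuri, Ganti, and Kaushik 2006; McCauley, Mikkelsen, and Pagh 2018). So is indexing by tuples of coordinates (Ahle and Knudsen 2020; Aamand et al. 2024). Here we use these ideas to reduce an arbitrary instance to a few dense ones, which the query can locate without being read in full.

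### Our Contributions

- We reduce search on arbitrary data to polylogarithmically many Hamming searches on short signatures and scans of short lists (Theorem 2).
- We obtain the bounds in Table 1 (Theorem 3). For $k=1$, the space is that of ordinary LSH. For $k+1\ge1/\rho$, the whole query takes $\tilde O(n^\rho)$ time. Corollary 1 gives the consequence for total variation distance.
- We show that $n^{1/(k+1)}$ is optimal for large $d$: for every $k$ in the list-of-points model (Theorem 4), and for $k=1$ in a data-dependent probe model (Theorem 5).

| Method | Access to $q$ | Query time | Space |
|---|---|---|---|
| DartMinHash + LSH | all of $q$ | $d_q+n^\rho$ | $nd+n^{1+\rho}$ |
| RS + LSH | read | $1/s+n^\rho$ | $nd+n^{1+\rho}$ |
| Linear scan | sample, read | $n$ | $nd$ |
| TRS, $k=1$ | sample, read | $\sqrt n+n^\rho$ | $nd+n^{1+\rho}$ |
| TRS | sample, read | $n^{1/(k+1)}+n^\rho$ | $nd^k+n^{1+\rho}d^{k-1}$ |

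Table 1: Bounds for fixed $\alpha,\beta,k$, up to polylogarithmic factors.

## Trimmed Rejection Sampling (TRS): Trim + Recurse

We first assume that every data vector satisfies $1\le|v|<2$. The proof of Theorem 3 removes this assumption. For $\epsilon,\delta\in(0,1/2)$, set
$$L=\lceil n^{1/(k+1)}\rceil,\qquad \tau=\ln(1/\epsilon),\qquad B=\lceil\epsilon^{-1}\ln(2kn/\delta)\rceil,$$
$$W=(k+1)B^k,\qquad K=\lceil\epsilon^{-2}\ln(4Wn/\delta)\rceil.$$

A *table* for an envelope $m$ consists of $K$ independent rows. Each row is a unit-intensity Poisson process of darts $(i,y,\theta)$ on $G(m)\times[0,\tau]$, listed in order of the time $\theta$. Tabulation and early stopping follow Li and Li (2021), and the Poisson description of darts follows Christiani (2020).

Algorithm 1 makes two changes to ERS. A private clock accounts for the mass of $x$ above the envelope. Also, an empty hash $E$ is left empty and **never counts as a match**.

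**Algorithm 1** Hashing against a trimmed envelope

```
Input: vector x, envelope m, table for m
For κ = 1 to K
    Draw an independent exponential clock c of rate |x| - |x ∧ m|
        (c = ∞ if the rate is 0)
    h[κ] = position of the first dart (i, y, θ) of row κ
           with y ≤ x_i and θ < c, or E if there is none
Output: signature h[1..K]
```

The rate of the query's clock is unknown, but the clock can be simulated exactly up to time $\tau$. Run a Poisson process of rate $|q|$, draw a uniform point of $G(q)$ at each arrival, and stop at the first point outside $G(m)$. By Poisson thinning, such points arrive at rate $|q|-|q\wedge m|$.

The index is the tree produced by applying Algorithm 2 to the dataset.

**Algorithm 2** Build(P)

```
If |P| ≤ L: store P as a leaf and return
r = floor(|P| / L)
m_i = the (r+1)-th largest of the values v_i, v in P, counting zeros
Store the non-zeros of m, a fresh table for m,
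    and the signature of every v in P
For each i such that P_i = {v in P : v_i > m_i} is non-empty
    child[i] = Build(P_i)
```

**Algorithm 3** Visit(P, q)

```
If P is a leaf: draw K uniform points of G(q) and return
Compute the signature of q at P by Algorithm 1
Call SAMPLE B more times
For each distinct i so obtained for which child[i] exists
    Visit(child[i], q)
```

Each visited node $P$ defines an estimate $\hat J_P(q,v)$ for every $v\in P$.

- At an internal node, it is the fraction of the $K$ positions in which the two signatures match. These estimates are implicit, and the search algorithm will not compute them all.
- At a leaf, let $\hat I$ be $|q|$ times the fraction of the $K$ points that lie in $G(v)$, capped at $|v|$. The estimate is $\hat I/(|q|+|v|-\hat I)$.

**Time Complexity.** The costs are controlled by the following lemma.

**Lemma 1.** *Every envelope in the tree has $|m|<2L$. The tree has depth at most $k$. The sizes of the nodes at depth $j$ sum to at most $nd^j$.*

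*Proof.* We have $(r+1)m_i\le\sum_{v\in P}v_i$. Summing over $i$ gives $|m|<2|P|/(r+1)<2L$.

A child has at most $r\le|P|/L$ members. A node at depth $k$ therefore has at most $n/L^k\le L$ members and is a leaf.

Finally, $v\in P_i$ requires $v_i>0$, so each member of a node enters at most $d$ of its children. ∎

Thus a query visits at most $W$ nodes. Its signature at an internal node takes expected time $O(K+K\tau(L+|q|))$.

## Theoretical Analysis

### Expectation

Fix an internal node with envelope $m$, and a member $v$. Define
$$I=|q\wedge v\wedge m|,\qquad U=|q|+|v|-I,\qquad \Delta=|q\wedge v|-I.$$
Here $\Delta$ is the overlap lost by trimming.

**Theorem 1.** *The $K$ positions match independently, each with probability*
$$p=\frac IU\big(1-e^{-\tau U}\big).\tag{2}$$
*Consequently,*
$$J(q,v)-\frac{4\Delta}{|q|}-\epsilon\ \le\ p\ \le\ J(q,v).\tag{3}$$

*Proof.* Different rows use independent darts and clocks. Within one row, consider three independent sources of events:

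- darts that are green for both vectors, with rate $I$;
- darts that are green for exactly one, with rate $|q\wedge m|+|v\wedge m|-2I$;
- the two clocks, with total rate $|q|-|q\wedge m|+|v|-|v\wedge m|$.

The rates sum to $U$. The hashes match exactly when the earliest event is of the first kind and occurs by time $\tau$. This proves (2).

Let $S=|q|+|v|$ and $f(z)=z/(S-z)$. On $[0,S/2]$,
$$0\le f'(z)=\frac S{(S-z)^2}\le\frac4S\le\frac4{|q|}.\tag{4}$$
We have $I/U=f(I)$ and $J(q,v)=f(I+\Delta)$. Also $U\ge|v|\ge1$, so $e^{-\tau U}\le\epsilon$. These facts give (3). ∎

The bias of TRS is always downward, whereas that of ERS is upward. This matters for the recursion: a node whose envelope is unsuitable for $v$ cannot inflate the collision probability of $v$.

### Accuracy over the Whole Dataset

**Theorem 2.** *For each query, with probability at least $1-\delta$, both of the following hold.*

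1. *For every visited node $P$ and every $v\in P$, we have $\hat J_P(q,v)\le J(q,v)+4\epsilon$.*
2. *Every data vector $v$ belongs to some visited node $P$ with $\hat J_P(q,v)\ge J(q,v)-6\epsilon$.*

*Proof.* Call a node containing $v$ *good for $v$* if it is a leaf or has $\Delta\le\epsilon|q|$.

Suppose that a visited node contains $v$ and is not good for it. Only coordinates with $v_i>m_i$ contribute to $\Delta$, and each contributes at most $q_i$. Hence
$$\Pr[\text{SAMPLE returns an } i \text{ with } v\in P_i]=\frac1{|q|}\sum_{i:\,v_i>m_i}q_i\ge\frac\Delta{|q|}>\epsilon.$$
Except with probability $e^{-\epsilon B}$, the query therefore visits a child containing $v$.

Start at the root and follow the first such child until a good node is reached. By Lemma 1, this takes at most $k$ steps, each using fresh samples. So every data vector has a visited good node, except with probability $nke^{-\epsilon B}\le\delta/2$.

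Now condition on the samples used for the descent. This fixes the visited nodes and does not affect the tables, the clocks or the points drawn at leaves. There are at most $Wn$ pairs $(P,v)$, and each estimate is computed from the mean of $K$ independent indicators. By Hoeffding's inequality, all these means are within $\epsilon$ of their expectations, except with probability $2Wne^{-2K\epsilon^2}\le\delta/2$.

At a leaf, this gives $\big|\hat I-|q\wedge v|\big|\le\epsilon|q|$, so the estimate is within $4\epsilon$ of $J$ by (4). At an internal node, (3) gives $\hat J_P\le J+\epsilon$. If that node is good for $v$, (3) also gives $\hat J_P\ge J-6\epsilon$. ∎

### Near Neighbor Search

We use the standard LSH construction (Indyk and Motwani 1998), applied to the family that reads one random position of a string.

**Fact 1.** *Let $0<\beta'<\alpha'\le1$, with $\alpha'$ bounded away from $0$ and $\beta'$ bounded away from $1$, and let $\rho'=\log\alpha'/\log\beta'$. Any $n'\le n$ strings of length $K$ can be indexed in time and space $\tilde O(Kn'^{\,1+\rho'})$, with query time $\tilde O(Kn'^{\,\rho'})$. The index only returns strings that agree with the query in more than a $\beta'$ fraction of the positions. If some string has agreement at least $\alpha'$, it returns a string with probability at least $1-n^{-2}$.*

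**Theorem 3 (Main theorem).** *Fix $0<\beta<\alpha\le1$ and an integer $k\ge1$, and let $\rho=\log\alpha/\log\beta$. Any $n$ non-zero, non-negative vectors with at most $d$ non-zeros each can be indexed in expected time and space*
$$\tilde O\big(nd^k+n^{1+\rho}d^{k-1}\big).$$
*Given $|q|$, READ and SAMPLE, the index solves $(\alpha,\beta)$-search in expected time*
$$\tilde O\big(n^{1/(k+1)}+n^\rho\big),$$
*with $\tilde O(n^{1/(k+1)})$ reads and $\tilde O(1)$ samples in expectation. Precisely, with probability at least $1-1/n$, any returned vector has $J(q,v)>\beta$, and a vector is returned if some data vector has $J(q,v)\ge\alpha$.*

*Proof.* **Norm classes.** Partition the data into classes $2^z\le|v|<2^{z+1}$, $z\in\mathbb Z$, and build one tree for each non-empty class. Within a class, scale both the data and the query by $2^{-z}$, which preserves $J$.

The similarity is at most the ratio of the smaller norm to the larger. We therefore only visit classes in which the scaled query satisfies $\alpha\le|q|<2/\alpha$. There are $O(1)$ such classes, and binary search finds them.

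**Search.** Set
$$\epsilon=\frac{\alpha-\beta}{20\log_2n},\qquad\alpha'=\alpha-6\epsilon,\qquad\beta'=\beta+4\epsilon,$$
and let $\delta$ be a sufficiently small constant multiple of $1/n$. Then $B,W,K,\tau$ are all $\tilde O(1)$. Moreover, $\rho'=\rho+O(1/\log n)$, so $n^{\rho'}=O(n^\rho)$.

At each internal node, index the signatures using Fact 1. Encode $E$ by one symbol for the data and by another for the query, so that string agreement equals $\hat J_P$.

To answer a query, run Algorithm 3. Query the string index at every visited internal node, and compute all estimates at every visited leaf. Return any vector found with $\hat J_P>\beta'$.

**Correctness.** By part 1 of Theorem 2, a returned vector has $J>\beta$. If $J(q,v)\ge\alpha$, part 2 gives a visited node with $\hat J_P(q,v)\ge\alpha'$. That node produces an answer, by Fact 1 or by the leaf scan. The total failure probability is at most $O(\delta)+n^{-2}\le1/n$.

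**Query cost.** There are $\tilde O(1)$ visited nodes. An internal node costs $\tilde O(L+n^\rho)$ in expectation. A leaf costs $O(KL)$, using one dictionary of non-zeros per data vector, shared by all nodes. Each node uses $\tilde O(L)$ reads and $\tilde O(1)$ samples in expectation.

**Preprocessing.** At an internal node $P$, grouping the non-zeros by coordinate gives the envelope and the children in expected time $O(d|P|)$. The table has expected size $\tilde O(L)$, and $L<|P|$.

Sort the darts in each coordinate by height. The darts that are green for $v$ can then be listed in time $O(d)$ plus their number, which has expectation at most $2K\tau$. All signatures therefore take expected time $\tilde O(d|P|)$.

Including the string index and the lists stored in its leaf children, the node costs $\tilde O(|P|(d+n^\rho))$. By Lemma 1, the sizes of the internal nodes sum to at most $knd^{k-1}$ over all classes. The data dictionaries add $O(nd)$. ∎

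For probability vectors, $J=(1-\mathrm{TV})/(1+\mathrm{TV})$, where $\mathrm{TV}$ is the total variation distance. This gives the following result for the density estimation problem of Aamand et al. (2023, 2024), with reads allowed.

**Corollary 1.** *Fix $c>1$, $\eta>0$ and $k\ge1$. Any $n$ distributions on $[D]$ have an index of size polynomial in $n$ and $D$ with the following property. Given READ and SAMPLE access to a distribution $q$, it returns, with probability $1-O(1/n)$, a stored $v$ such that*
$$\mathrm{TV}(q,v)\le c\min_w\mathrm{TV}(q,w)+\eta.$$
*The expected query time is $\tilde O(n^{1/(k+1)}+n^{1/c})$.*

*Proof.* For each positive multiple $z$ of $\eta/c$ with $cz<1$, apply Theorem 3 with
$$\alpha=\frac{1-z}{1+z},\qquad\beta=\frac{1-cz}{1+cz}.$$
By convexity, $\rho=\operatorname{artanh}(z)/\operatorname{artanh}(cz)\le1/c$. Return the answer for the smallest $z$ that produces one, or an arbitrary vector if none does.

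Let $z^*$ be the smallest positive multiple of $\eta/c$ that is at least the optimal distance. Then $cz^*$ is at most the claimed bound. If $cz^*<1$, the index for $z^*$ produces an answer, so the output has distance less than $cz^*$. Otherwise every vector satisfies the bound. ∎

## Lower Bounds

Both lower bounds use the same instance. Let $D=td$, and view the coordinates as $d$ *blocks* of $t$ coordinates each. Identify a string $x\in[t]^d$ with the binary vector whose ones are at $(b,x_b)$, $b\in[d]$. The data are $n$ independent uniform strings, and $q=v_{j^*}$ for a uniform index $j^*$.

Every vector has norm $d$. SAMPLE reveals the symbol of a uniform block, and READ$(b,a)$ tests whether $q_b=a$.

If $t\le n$ and $d\ge n^2$, a Chernoff bound shows that, with probability $1-o(1)$, every other data vector has similarity less than $2/t$ to $q$. For $\beta\ge2/t$, a search algorithm must therefore find $j^*$, even when $\alpha=1$.

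We state worst-case budgets for accesses and probes. Expected budgets reduce to these by Markov's inequality, at the cost of a constant factor.

Suppose that an algorithm makes at most $A$ accesses. We give it a sequence $Z$ of $A$ samples in advance. Its *default run* answers reads in sampled blocks from $Z$, and answers all other reads with $0$. The real run and the default run coincide until the first incorrect default answer.

### The List-of-Points Model

We adapt the model of Andoni et al. (2017), also used by Aamand et al. (2024), to our accesses. A *list scheme* chooses filters $F_u\subseteq[t]^d$ and a query algorithm, possibly at random, before seeing the data. List $u$ stores the indices of the data vectors in $F_u$.

The query algorithm accesses $q$ adaptively and then names some lists. Its *scanning cost* is the number of named lists plus their total length. It succeeds if a named list contains $j^*$.

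**Theorem 4.** *Let $k\ge0$, $t\ge10$ and $n=t^{k+1}$. Suppose that the lists of a scheme have expected total length at most $n(d/n^6)^{k+1}$. If the scheme makes at most $t/10$ accesses and has expected scanning cost at most $t/10$, it succeeds with probability less than $1/4$.*

For $d\ge n^{6(k+1)/\gamma}$, the permitted space is at least $nd^{k+1-\gamma}$. On this instance, the filters that prescribe $k$ symbols achieve scanning cost $O(t)$ with space at most $nd^k$. The optimal query exponent in this model is thus a step function of the exponent of $d$ in the space. Theorem 3 with $\alpha=1$ attains every step $k\ge1$ on arbitrary data.

The proof rests on the following lemma. Informally, a fixed filter can rarely benefit from more than $k$ of the samples.

**Lemma 2.** *Let $A\ge1$, and let $F$ be a filter of measure $\mu$. There is a set of sample sequences, called* bad for $F$, *such that for every string $x$,*
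$$\Pr[Z\text{ is bad}\mid q=x]\le(A^3tn^2/d)^{k+1}.$$
*Whenever $Z$ is not bad,*
$$\Pr[q\in F\mid Z]\le t^k(\mu+1/n).$$

*Proof.* Put $\eta=1/(An)$. Let $Z_\ell$ denote the first $\ell$ samples, and let $p_\ell=\Pr[q\in F\mid Z_\ell]$. Given $Z_\ell$, the unsampled symbols are independent and uniform. For each unsampled block $b$, define
$$\xi_b=\Pr[q\in F\mid Z_\ell,q_b]-p_\ell.$$
These functions are the projections of $\mathbf 1_F$ onto mutually orthogonal subspaces. Hence $\sum_b\mathbb E[\xi_b^2\mid Z_\ell]\le1$.

Call $b$ *influential* if $\xi_b>\eta$ for some value of $q_b$. Such a block contributes more than $\eta^2/t$ to the sum, so there are at most $t/\eta^2$ of them. The set of influential blocks depends only on $F$ and $Z_\ell$.

Declare $Z$ bad if at least $k+1$ of its samples fall in blocks that are influential when they are drawn. Each sampled block is uniform, even given $q$ and the earlier samples. A union bound over the choice of $k+1$ steps bounds the probability by $(At/(\eta^2d))^{k+1}$, as claimed.

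Every step satisfies $p_{\ell+1}\le tp_\ell$. A step that is not influential, including one that repeats a block, satisfies $p_{\ell+1}\le p_\ell+\eta$. With at most $k$ influential steps, $p_A\le t^k(\mu+A\eta)$. ∎

*Proof of Theorem 4.* Take $A=\lfloor t/10\rfloor$ and fix the coins of the scheme. Let $\mu_u$ be the measure of $F_u$, let $T$ be the expected scanning cost, and let $\mathcal U(Z)$ be the set of lists named by the default run.

Given $Z$, each default answer is wrong with probability at most $1/t$. The two runs therefore coincide with conditional probability at least $0.9$. The other $n-1$ data vectors are independent of $(q,Z)$, so
$$T\ge0.9\;\mathbb E\sum_{u\in\mathcal U(Z)}\big(1+(n-1)\mu_u\big).\tag{5}$$

Success requires at least one of three events.

1. The two runs differ. This has probability at most $0.1$.
2. Some filter contains $q$, and $Z$ is bad for it. Since $A^3tn^2\le n^6/1000$, Lemma 2 bounds this probability by $10^{-3}(n^6/d)^{k+1}\sum_u\mu_u$.
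3. Some filter in $\mathcal U(Z)$ contains $q$, and $Z$ is not bad for it. By Lemma 2 and (5), this has probability at most
$$t^k\,\mathbb E\sum_{u\in\mathcal U(Z)}(\mu_u+1/n)\le\frac{t^k\,T}{0.9(n-1)}\le\frac T{0.81\,t}.$$

The expected total length of the lists is $n\sum_u\mu_u$. Averaging over the coins, the success probability is at most $0.1+0.001+1/8.1<1/4$. ∎

### Data-Dependent Indexes

A *column scheme* computes an arbitrary *global record* from the dataset, which the query algorithm reads for free. The algorithm may access $q$ and may make adaptive *probes*. A probe names a coordinate and an arbitrary Boolean function, and returns the value of that function on the $n$ data entries in that coordinate. Per-coordinate storage and all computation are thus unlimited.

The index of Theorem 3 with $k=1$ is organized in this way. Its tables, signatures, norms and string indexes are global. The value $m_i$, the list $P_i$ and the entries $v_i$ belong to coordinate $i$.

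**Theorem 5.** *Fix an integer $C\ge1$. Let $n$ be sufficiently large, $100\le t\le\sqrt n$, and $d=n^{C+2}$. A column scheme with a global record of $n^C$ bits, at most $A\le t/100$ accesses and at most $T\le n/(100t)$ probes outputs $j^*$ with probability less than $2/3$.*

Taking $t=\lfloor\sqrt n\rfloor$ shows that $A+T=\Omega(\sqrt n)$ is necessary.

In the proof, we allow a probe to depend on the entire content of a block, which is a string in $[t]^n$. Call a coordinate *light* if at most $2n/t$ data vectors have a one there. Say that the default run *wins* if it outputs $j^*$, or if it reads a light coordinate, in an unsampled block, at which $q$ has a one.

**Lemma 3.** *Suppose that there is no global record, that the contents of $Q$ blocks are fixed arbitrarily, and that the other blocks are independent and uniform. The default run of a deterministic algorithm wins with probability at most*
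$$\frac1n+\frac{2A}t+2\sqrt{\frac{tT}n}+\frac{A(Q+A)}d.\tag{6}$$

The Hellinger argument below is due to Jayram (2009). Braverman et al. (2016) apply it to distributed detection in a similar way.

*Proof.* Except with probability $A(Q+A)/d$, the sampled blocks are distinct and avoid the fixed blocks. Condition on such a choice of blocks, on the sampled symbols $a_1,\dots,a_A$, and on the contents of all unsampled blocks. The index $j^*$ remains uniform.

Let $X_1,\dots,X_A\in[t]^n$ be the contents of the sampled blocks, and let $\mathbb P_0$ be the law under which they are independent and uniform. Given $j^*=j$, their actual law $\mathbb P_j$ is $\mathbb P_0$ conditioned on $X_\ell[j]=a_\ell$ for all $\ell$.

Let $\pi$ be the sequence of probe answers in the default run. It determines the output and the reads. Hence it determines a set of at most $1+2An/t$ values of $j^*$ for which the run wins. It suffices to prove
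$$\frac1n\sum_j\mathrm{TV}\big(\mathbb P_j(\pi),\mathbb P_0(\pi)\big)\le2\sqrt{tT/n}.\tag{7}$$

*Information about single entries.* Define $\lambda_{\ell j}(\pi)=t\,\mathbb P_0(X_\ell[j]=a_\ell\mid\pi)$. The inequality $\mathrm{KL}(\nu\|\nu')\ge\sum_a(\sqrt{\nu_a}-\sqrt{\nu'_a})^2$ bounds the mutual information under $\mathbb P_0$, in nats:
$$\mathrm I(X_\ell[j];\pi)\ge\frac1t\,\mathbb E_0\big(1-\sqrt{\lambda_{\ell j}}\big)^2.$$
The entries are independent under $\mathbb P_0$, so these mutual informations sum to at most the entropy of $\pi$, which is at most $T$. Thus
$$\sum_{\ell,j}\mathbb E_0\big(1-\sqrt{\lambda_{\ell j}}\big)^2\le tT.\tag{8}$$

*Combining the blocks.* Each probe concerns one block, so the $X_\ell$ remain independent under $\mathbb P_0$ given $\pi$. Fix $j$, and for $S\subseteq[A]$ put
$$\phi_S=\prod_{\ell\in S}\sqrt{\lambda_{\ell j}},\qquad H(S)=\|1-\phi_S\|^2,$$
with the norm of $L^2(\mathbb P_0)$. By Bayes' rule, $\phi_S^2$ is the likelihood ratio of $\pi$ after conditioning on $X_\ell[j]=a_\ell$ for all $\ell\in S$. In particular, $\|\phi_S\|=1$.

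For disjoint $S,S'$, we have $\langle\phi_S,\phi_{S'}\rangle=\langle1,\phi_{S\cup S'}\rangle$. Therefore $\|\phi_S-\phi_{S'}\|^2=H(S\cup S')$, and any partition into $M$ parts satisfies
$$\sum_{x<y}H(S_x\cup S_y)=\sum_{x<y}\|\phi_{S_x}-\phi_{S_y}\|^2\le M\sum_xH(S_x).$$
For even $M$, a uniform perfect matching of the parts contains each pair with probability $1/(M-1)$. Merging along some matching therefore multiplies the sum of the $H$-values by at most $M/(M-1)$.

Pad the number of indices to a power of two with dummy factors $\lambda=1$, start from singletons, and merge repeatedly. Since $\prod_{i\ge1}(1-2^{-i})^{-1}<4$,
$$H([A])\le4\sum_\ell\mathbb E_0\big(1-\sqrt{\lambda_{\ell j}}\big)^2.$$
By Cauchy–Schwarz, the $j$-th distance in (7), which equals $\frac12\mathbb E_0|1-\phi_{[A]}^2|$, is at most $\sqrt{H([A])}$. Averaging over $j$ and using (8) proves (7). ∎

*Proof of Theorem 5.* We remove the global record by the multi-instance argument (see Chung et al. 2020).

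Suppose that the success probability is at least $2/3$, and fix coins for which this holds. All coordinates are light, except with probability $dt\,e^{-n/(3t)}=o(1)$. When they are all light, success of the real run implies that the default run wins: either the runs coincide, or their first disagreement is a winning read. The default run thus wins with probability at least $1/2$.

Let $g=n^C$. Play $g$ rounds on the same dataset, with an independent index $j^*$ and independent samples in each round. By Jensen's inequality, all rounds are won with probability at least $2^{-g}$. There are $2^g$ possible records. Hence some fixed string, used in place of the record, wins all rounds with probability at least $4^{-g}$. We enforce the access and probe budgets for this string by truncation.

After each round, reveal the contents of every block that was sampled, read or probed. Together with $j^*$ and the samples, these contents determine whether the round was won. Blocks are selected using only earlier contents and independent coins, so the untouched blocks remain independent and uniform.

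Lemma 3 therefore applies to each round, conditionally on the earlier ones, with $Q\le g(2A+T)\le gn$. By (6), the round is won with conditional probability at most $0.02+0.2+o(1)<1/4$. All rounds are then won with probability less than $4^{-g}$, a contradiction. ∎

## Conclusion

Replacing the coordinate-wise maximum by an order statistic makes rejection sampling fast on every dataset, and samples from the query recover the overlap lost by trimming. With read and sample access, weighted Jaccard search then takes time $\tilde O(n^{1/(k+1)}+n^\rho)$ in polynomial space, independently of dimension and sparsity.

Our lower bounds concern the first term and hold in the stated models. For $k\ge2$, they do not cover data-dependent indexes, a class that includes TRS. Extending them to such indexes remains open, as does the exact trade-off when $d$ is small relative to $n$.
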